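\documentclass[10pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Sum}{\mathrm{Sum}}
\newcommand{\uV}{\overline{V}}
\newcommand{\lV}{\underline{V}}
\newcommand{\uQ}{\overline{Q}}
\newcommand{\hP}{\hat{P}}
\newcommand{\hR}{\hat{R}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gX}{\mathcal{X}}

\title{A Short Proof of Minimax Regret Bounds\\ for Factored Markov Decision Processes}
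\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bounds of Tian, Qian and Sra for episodic factored Markov decision processes. One argument covers both of their algorithms, F-UCBVI and F-EULER, with the original bonuses and constants, and it includes the problem-dependent bounds and unknown rewards. The main step is to exponentiate the confidence width. This transfers a recursion from the empirical model to the true model at the cost of a relative entropy, which is additive over the components. There is then no correction term to estimate, and the lower-order term improves.
\end{abstract}

\section{Introduction}

In episodic reinforcement learning (RL), a learner controls an unknown Markov decision process (MDP) for $K$ episodes of $H$ steps. Its regret is the expected reward lost, relative to an optimal policy, over these $T=KH$ steps. With $S$ states and $A$ actions, the optimal worst-case regret for large $T$ is $\sqrt{HSAT}$ up to logarithms~\cite{azar}.

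\textbf{Background and our focus.}
In a factored MDP (FMDP), the state has $m$ components that move independently given the current state and action. The $i$th component sees only a part of the state-action pair, which takes $X[I_i]$ values. Tian, Qian and Sra~\cite{tian} proved a problem-dependent regret bound for their algorithm F-EULER. For known rewards, its worst case is $\tilde O(\sum_i\sqrt{HX[I_i]T})$, which they showed to be optimal for many structures. We reprove this main theorem, together with the companion bound for F-UCBVI. We do not revisit their lower bounds.

\textbf{Main difficulty.}
The algorithms plan with an empirical kernel $\hP$, whereas regret is incurred under the true kernel $P$. The usual passage between the two leaves a \emph{correction term} $(\hP-P)(\uV-V^*)$, in which the optimistic value $\uV$ depends on the data. In~\cite{tian}, this term is expanded over the components and bounded by entrywise concentration. That calls for a bound on the cumulative squared confidence width, which comes from a second, cruder analysis of the algorithm. The minimax rate also requires comparing the variances of $V^*$ with those of the played policies' values, and then solving an inequality with the regret on both sides.

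\textbf{Our contributions.}
We remove these steps. The confidence width $F$ satisfies a one-step recursion under $\hP$ that can be read off the algorithm. We track $e^{\lambda F}$, with $\lambda$ of order $1/H$. By Jensen's inequality, this potential satisfies a recursion under $P$ with the additional cost $\KL(\hP\|P)=\sum_i\KL(\hP_i\|P_i)$. It then telescopes, and bounds the regret in one pass (Lemma~\ref{lem:potential}). Two smaller devices finish the proof. Raising every count to at least $H$ in the analysis replaces the ``good sets'' of~\cite{tian,zanette}. Telescoping a square bounds the total variance of $V^*$ along any policy.

Apart from general concentration inequalities, the analysis in~\cite{tian} has 28 lemmas and imports further ones from~\cite{zanette,dann}. Ours has five and imports no result about MDPs. The transition part of the lower-order term falls from $m^3H^2(\max_iS_i)^{3/2}\max_iX[I_i]$ to $m^2H(H+\max_iS_i)\max_iX[I_i]$, up to logarithms, where $S_i$ is the size of the $i$th component.

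\subsection{Related work}

\textbf{Regret bounds for FMDPs.}
Osband and Van Roy~\cite{osband} obtained $\sqrt T$ regret with an additional factor $\sqrt{HS_i}$. The work closest to~\cite{tian} is that of Chen, Hu, Li and Wang~\cite{chen}. They prove a worst-case bound for a different algorithm, also through a component-wise expansion of the estimation error. They save a factor $\sqrt m$ by summing the component variances before bounding them. We borrow this idea, and find that the saving holds for F-EULER itself. For the average-reward setting, see~\cite{talebi21,rosenberg}.

\textbf{Regret bounds for episodic MDPs.}
The two algorithms extend UCBVI~\cite{azar} and EULER~\cite{zanette}. Later works simplify or sharpen the nonfactored theory by changing the bonus~\cite{mvp,lee,zamir}. Absorbing an error into a factor $1+1/H$ is a standard device~\cite{azar,dann}. Bounding the total variance of $V^*$ directly, by differences of squares, is also known; see~\cite{lee,kim,zhou} for such bounds. Our verification of optimism follows the idea of~\cite{tian}, with the mean value theorem in place of their telescoping expansion.

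\textbf{Change of measure in RL.}
Relative entropy is used in~\cite{talebi18,menard}, and Hellinger distance in~\cite{wang}, to bound a one-step difference of means by a variance term, which then has to be summed. We keep the exponential moment and use it as the potential. Exponentiated value functions are familiar from risk-sensitive RL~\cite{fei}, where they belong to the objective. We have not found Lemma~\ref{lem:potential}, or this use of it, in earlier work.

\section{Preliminaries and problem formulation}

\subsection{Episodic MDPs}

Let $\gS$ and $\gA$ be finite state and action spaces, and let $\gX=\gS\times\gA$. Playing $x=(s,a)$ yields a reward $r(x)\in[0,1]$ with mean $R(x)$, and a next state with law $P(x)$. We write $pV=\sum_sp(s)V(s)$. The optimal values are given by $V^*_{H+1}=0$ and
\[
Q^*_h(x)=R(x)+P(x)V^*_{h+1},\qquad V^*_h(s)=\max_aQ^*_h(s,a).
\]
The value $V_h^\pi$ of a policy $\pi:\gS\times[H]\to\gA$ is its expected reward from step $h$ on. In episode $k$, the learner follows $\pi_k$ from an arbitrary state $s_{k,1}$, which may depend on the past, and visits $x_{k,1},\dots,x_{k,H}$. Its regret is
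\[
\Regret(K)=\sum\nolimits_{k=1}^K\bigl(V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\bigr).
\]

\subsection{Factored MDPs}

In an FMDP, $\gS=\gS_1\times\dots\times\gS_m$, and $\gX$ is also a Cartesian product. For a set $I$ of its coordinates, $x[I]$ is the restriction of $x$ to $I$, and $X[I]$ is the number of values it can take. The model satisfies
\[
P(x)=\prod\nolimits_{i=1}^mP_i(x),\qquad r(x)=\sum\nolimits_{i=1}^lr_i(x).
\]
The law $P_i(x)$ on $\gS_i$ depends only on $x[I_i]$. The law of $r_i(x)\in[0,1]$ depends only on $x[J_i]$ and has mean $R_i(x)$. The learner knows the scopes $I_i,J_i$ and observes every $r_i$.

\textbf{Notation.}
The sizes of $\gS,\gS_i,\gX$ are $S,S_i,X$. For $V:\gS\to\mathbb R$, the function $\E_{P_{-i}}V$ on $\gS_i$ is obtained by averaging out all other components under $P$. We write $\sd_p$ for the standard deviation under $p$, and $\|V\|_{2,p}=\sqrt{p(V^2)}$. The symbol $\lesssim$ hides only an absolute constant. For $\delta\in(0,1)$, put
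\[
L=\log\frac{16mlSXT}{\delta},\qquad
\Lambda=mHL^2\sum_{i=1}^m(H+S_i)X[I_i]+H^2L^2\sum_{i=1}^lX[J_i].
\]
When rewards are known, they need not be factored. In that case we set $\hR=R$ and $\beta=0$ below, and delete all reward counts and all sums over reward components from the statements and proofs.

\section{Factored UCBVI and its regret bound}

We recall the algorithms of~\cite{tian}, omitting $k$ and $x$ when they are clear. Let $N_i$ and $M_i$ count the visits to $x[I_i]$ and $x[J_i]$ before episode $k$. Let $\hP_i$ and $\hR_i$ be the corresponding empirical law and mean, and put $\hP=\prod_i\hP_i$ and $\hR=\sum_i\hR_i$. An estimate with no samples is zero, and a zero count in a denominator is read as one. Starting from $\uV_{H+1}=\lV_{H+1}=0$, both algorithms compute
\[
\uQ_h(x)=\min\{H-h+1,\ \hR+\hP\uV_{h+1}+b+\beta\}
\]
and choose $\pi_k(s,h)$ to maximize $\uQ_h(s,\cdot)$. With $x=(s,\pi_k(s,h))$, they then set
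\[
\uV_h(s)=\uQ_h(x),\qquad \lV_h(s)=\max\{0,\ \hR+\hP\lV_{h+1}-b-\beta\}.
\]
They differ only in the transition bonus $b$ and the reward bonus $\beta$. To state these, abbreviate
\[
\alpha_i=\sqrt{L/N_i},\qquad \epsilon_i=\sqrt{S_iL/N_i},\qquad \gamma_i=\sqrt{L/M_i},\qquad \chi=2H\sum\nolimits_{i<j}\epsilon_i\epsilon_j .
\]

\textbf{Hoeffding-style bonus.} F-UCBVI uses
\begin{equation}\label{eq:bonus-h}
b=\sum\nolimits_{i=1}^m H\alpha_i/\sqrt2+\chi,\qquad \beta=\sum\nolimits_{i=1}^l\gamma_i/\sqrt2 .
\end{equation}

\begin{theorem}[Worst-case regret of F-UCBVI]\label{thm:h}
For every FMDP, with probability at least $1-\delta$, F-UCBVI satisfies
\[
\Regret(K)\lesssim L\sum_{i=1}^m\sqrt{H^2X[I_i]T}+L\sum_{i=1}^l\sqrt{X[J_i]T}+\Lambda .
\]
\end{theorem}

The statements in~\cite{tian} suppress a lower-order term, which is displayed in their proofs. Up to a constant, $\Lambda$ is at most that term, both here and in the next section.

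\section{Factored EULER and its regret bounds}

\textbf{Bernstein-style bonus.}
Let $\bar\sigma_i=\sd_{\hP_i}(\E_{\hP_{-i}}\uV_{h+1})$ and $d=\|\uV_{h+1}-\lV_{h+1}\|_{2,\hP}$. Let $\mathbb S_i$ be the unbiased sample variance of $r_i$ at $x[J_i]$, taken to be zero if $M_i\le1$. F-EULER uses
\begin{equation}\label{eq:bonus-b}
b=\sum_{i=1}^m\alpha_i\bigl(2\bar\sigma_i+\sqrt2\,d+5H\alpha_i\bigr)+\tfrac{11}2\chi,\qquad
\beta=\sum_{i=1}^l\gamma_i\bigl(2\sqrt{\mathbb S_i}+\tfrac{14}3\gamma_i\bigr).
\end{equation}

\begin{theorem}[Problem-dependent regret of F-EULER]\label{thm:b}
For an FMDP, let
\[
\gQ_i=\max_{x,h}\Var_{P_i(x)}\E_{P_{-i}(x)}V^*_{h+1},\qquad \gR_i=\max_x\Var\,r_i(x),
\]
and let $\gG$ bound $\sum_hR(x_h)$ for all initial states and policies. With probability at least $1-\delta$, F-EULER satisfies
\begin{align}
\Regret(K)\lesssim{}& L\min\Bigl\{\sum\nolimits_{i=1}^m\sqrt{\gQ_iX[I_i]T},\ \sqrt{\gG^2K\sum\nolimits_{i=1}^mX[I_i]}\Bigr\}\nonumber\\
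&+L\min\Bigl\{\sum\nolimits_{i=1}^l\sqrt{\gR_iX[J_i]T},\ \sqrt{\gG K\sum\nolimits_{i=1}^lX[J_i]}\Bigr\}+\Lambda.\label{eq:reward-term}
\end{align}
If $\gG\ge1$, or if $\gG$ also bounds the realized total reward of an episode almost surely, then $\gG K$ in the second line may be replaced by $\gG^2K$.
\end{theorem}

Since $\sqrt{\sum_ia_i}\le\sum_i\sqrt{a_i}$, this gives Theorem~2 of~\cite{tian}. Their reward term has $\gG^2K$, and their proof of it uses the bound on realized rewards.\footnote{Some such condition is necessary when $\gG<1$. Take $H=1$, $\gG=K^{-1/2}$, and two actions with Bernoulli rewards of means $\gG/2$ and $\gG/2+K^{-3/4}/10$, in either order. For $K\ge4$, the two laws of the whole interaction have relative entropy at most $0.04$. By Pinsker's inequality, any algorithm has regret at least $K^{1/4}/20$ with probability at least $0.4$ on one of them, although $\gG^2K=1$.} Taking $\gG=H$ gives the minimax rate.

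\begin{corollary}[Worst-case regret of F-EULER]\label{cor}
For every FMDP, with probability at least $1-\delta$, F-EULER satisfies
\[
\Regret(K)\lesssim L\sqrt{HT\sum\nolimits_{i=1}^mX[I_i]}+L\sqrt{T\sum\nolimits_{i=1}^lX[J_i]}+\Lambda .
\]
\end{corollary}

Up to logarithms, the first two terms dominate once $T$ exceeds a polynomial in $m$, $l$, $H$ and the sizes of the components and scopes.

\section{Proof sketch}

Appendix~\ref{app:analysis} contains the full proof. We describe here the step that shortens it.

\textbf{The exponential potential.}
The regret of an episode is the expected sum of the gaps $\Delta_h(s)=V_h^*(s)-Q_h^*(s,\pi_k(s,h))$. Once optimism is known, the width $F_h=(\uV_h-V_h^*)+(\uV_h-\lV_h)$ satisfies
\[
F_h+\Delta_h\le\hP F_{h+1}+4(b+\beta).
\]
Multiply by $\lambda=1/(2H)$, apply $\hP f\le\log Pe^f+\KL(\hP\|P)$, and exponentiate. This gives
\[
\lambda\Delta_h\le Pe^{\lambda F_{h+1}}-e^{\lambda F_h}+e\bigl(4\lambda(b+\beta)+\KL(\hP\|P)\bigr).
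\]
The first two terms on the right telescope in expectation along the true trajectory. So the regret is at most a constant times the expected sum of $b+\beta+H\,\KL(\hP\|P)$. The relative entropy is at most $\sum_iS_iL/N_i$, and its sum is of lower order.

\textbf{Extension to F-EULER.}
The Bernstein-style bonus contains the width itself, through $d$. This turns $\hP F_{h+1}$ into $(1+1/H)\hP F_{h+1}$, and we compensate by letting $\lambda$ grow by the factor $1+1/H$ at each step.

\section{Conclusion}

An exponential potential reduces the regret of F-UCBVI and F-EULER to a sum of bonuses and a sum of relative entropies. This step makes no use of the factorization, so it may be useful for other model-based algorithms whose estimates are accurate in relative entropy. The question in~\cite{tian} of the optimal regret for an arbitrary factored structure is not addressed here.

\appendix

\section{Regret analysis of F-UCBVI and F-EULER}\label{app:analysis}

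If $K<4L^2$, then $\Regret(K)\le HK\le4\Lambda$. We therefore assume $K\ge4L^2$. The general inequalities that we use are stated in Appendix~\ref{app:conc}.

\subsection{Failure event}

For each $h$ and $x$, let $u_i=\E_{P_{-i}}V^*_{h+1}$. This is a deterministic function from $\gS_i$ to $[0,H]$. Put $\sigma_i=\sd_{P_i}u_i$ and $\hat\sigma_i=\sd_{\hP_i}u_i$. Let $\rho_i$ and $\hat\rho_i$ be the standard deviations of $r_i(x)$ under its true and empirical laws. Define
\[
w_i=\frac1{\max\{N_i,H\}},\qquad v_i=\frac1{\max\{M_i,H\}},\qquad
\Sum[f]=\sum_{k=1}^K\E_k\sum_{h=1}^Hf_{k,h}(x_{k,h}).
\]
Here $\E_k$ conditions on the history up to and including $s_{k,1}$. It thus averages over one trajectory of $\pi_k$ in the true model, with all estimates held fixed.

\begin{definition}[Failure event]
The failure event occurs if one of the following is violated for some $k,h,x,i$. The first three lines are required only when the count involved is positive.
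\begin{gather}
\KL(\hP_i\|P_i)\le\epsilon_i^2,\label{eq:kl}\\
|(\hP_i-P_i)u_i|\le\alpha_i\min\{H/\sqrt2,\ \sqrt2\hat\sigma_i+3H\alpha_i\},\qquad \hat\sigma_i\le\sqrt2\sigma_i+H\alpha_i,\label{eq:trans}\\
|\hR_i-R_i|\le\gamma_i\min\{1/\sqrt2,\ \sqrt2\hat\rho_i+3\gamma_i\},\qquad \hat\rho_i\le\sqrt2\rho_i+\gamma_i,\label{eq:rew}\\
\Sum[w_i]\le6X[I_i]L,\qquad \Sum[v_i]\le6X[J_i]L.\label{eq:count}
\end{gather}
\end{definition}

\begin{lemma}[Failure probability]\label{lem:fail}
The failure event has probability at most $\delta$.
\end{lemma}

\begin{proof}
For each component and each value of its scope, we may draw $T$ i.i.d.\ observations in advance and reveal one at each visit.

By~\eqref{eq:types}, the bound~\eqref{eq:kl} fails for a given component, scope value and sample size $n\le T$ with probability at most $(n+1)^{S_i-1}e^{-S_iL}\le e^{-L}$. The total is at most $mXTe^{-L}\le\delta/16$.

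The bounds~\eqref{eq:trans} and~\eqref{eq:rew} are Lemma~\ref{lem:scalar} for at most $mXH+lX\le2mlXH$ sequences. They fail with probability at most $28mlXHL^2e^{-L}\le28L^2\delta/(16K)\le7\delta/16$.

For~\eqref{eq:count}, let $Z_k=\sum_hw_i(x_{k,h})\in[0,1]$. At the $j$th visit to a scope value we have $N_i\ge j-H$, and hence $w_i\le2/j$. So $\sum_kZ_k\le2X[I_i](1+\log T)\le2X[I_i]L$. By Lemma~\ref{lem:mult}, $\Sum[w_i]\le2\sum_kZ_k+2L\le6X[I_i]L$, except with probability $e^{-L}$. The same holds for $v_i$, and $(m+l)e^{-L}\le\delta/8$.
\end{proof}

From now on we work outside the failure event.

\subsection{Upper and lower confidence bounds}

\begin{lemma}[Optimism and size of the bonuses]\label{lem:opt}
For both algorithms and all $k,h,x$, we have $0\le\lV_h\le V_h^*\le\uV_h\le H$ and
\begin{equation}\label{eq:valid}
|\hR+\hP V^*_{h+1}-Q_h^*(x)|\le b+\beta .
\end{equation}
If all counts at $x$ are positive, the bonuses of F-EULER satisfy
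\begin{equation}\label{eq:size}
b\le3\sum\nolimits_i\sigma_i\alpha_i+4d\sum\nolimits_i\alpha_i+7mH\sum\nolimits_i\epsilon_i^2,\qquad
\beta\le\sum\nolimits_i(4\rho_i\gamma_i+8\gamma_i^2).
\end{equation}
Those of F-UCBVI satisfy~\eqref{eq:size} with $H$ in place of $\sigma_i$ and $1$ in place of $\rho_i$.
\end{lemma}

\begin{proof}
We use backward induction, and assume $\lV_{h+1}\le V^*_{h+1}\le\uV_{h+1}$. Then~\eqref{eq:valid} at step $h$ gives $\uQ_h\ge Q^*_h$ and $\lV_h(s)\le Q_h^*(s,\pi_k(s,h))$, which continues the induction. It remains to prove~\eqref{eq:valid} and~\eqref{eq:size} at step $h$. Note that $\alpha_i\le\epsilon_i$ and $\chi\le(m-1)H\sum_i\epsilon_i^2$. The latter already gives~\eqref{eq:size} for F-UCBVI.

\emph{Rewards.} We have $\hat\rho_i^2\le\mathbb S_i\le2\hat\rho_i^2$. So~\eqref{eq:rew} shows that $|\hR_i-R_i|$ is at most the $i$th summand of $\beta$, and it gives the bound on $\beta$ in~\eqref{eq:size}. If $M_i=0$, that summand is at least $1\ge|\hR_i-R_i|$. Hence $|\hR-R|\le\beta$.

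\emph{Transitions.} We show that $|(\hP-P)V^*_{h+1}|\le b$. If some $N_i=0$, this holds because $b\ge H$. Otherwise, for $t\in[0,1]$, let $P^t=\prod_j((1-t)P_j+t\hP_j)$ and $u_i^t=\E_{P^t_{-i}}V^*_{h+1}$. Pinsker's inequality and~\eqref{eq:kl} give $\|\hP_j-P_j\|_1\le\sqrt2\epsilon_j$. Total variation distance is subadditive over products, so
\[
\|u_i^t-u_i\|_\infty\le\eta_i:=\frac H{\sqrt2}\sum\nolimits_{j\ne i}\epsilon_j,\qquad\text{where}\quad \sqrt2\sum\nolimits_i\epsilon_i\eta_i=\chi .
\]
By the mean value theorem for $t\mapsto P^tV^*_{h+1}$, there is a $t$ with
\begin{equation}\label{eq:mvt}
|(\hP-P)V^*_{h+1}|=\Bigl|\sum\nolimits_i(\hP_i-P_i)u_i^t\Bigr|\le\sum\nolimits_i|(\hP_i-P_i)u_i|+\chi .
\end{equation}
For F-UCBVI this is at most $b$, by~\eqref{eq:trans}.

For F-EULER, recall that the standard deviation is a seminorm bounded by the $L_2$-norm. With Jensen's inequality and the induction hypothesis, this gives
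\begin{equation}\label{eq:sd}
|\bar\sigma_i-\hat\sigma_i|\le\bigl\|\E_{\hP_{-i}}(\uV_{h+1}-V^*_{h+1})\bigr\|_{2,\hP_i}+\|u_i^1-u_i\|_\infty\le d+\eta_i .
\end{equation}
By~\eqref{eq:trans} and~\eqref{eq:sd}, the right side of~\eqref{eq:mvt} is at most $\sum_i\alpha_i(\sqrt2\bar\sigma_i+\sqrt2d+3H\alpha_i)+2\chi\le b$. The same two bounds give $\bar\sigma_i\le\sqrt2\sigma_i+H\alpha_i+d+\eta_i$. Substituting in~\eqref{eq:bonus-b} yields $b\le\sum_i\alpha_i(3\sigma_i+4d+7H\alpha_i)+7\chi$, and hence~\eqref{eq:size}.
\end{proof}

\subsection{Regret decomposition}

\begin{lemma}[Exponential potential]\label{lem:potential}
Let $s_1,\dots,s_{H+1}$ be a Markov chain on a finite set with kernels $p_h$. Let $q_h$ be Markov kernels with $\kappa_h(s):=\KL(q_h(s)\|p_h(s))<\infty$, and let $B>0$. Suppose that nonnegative functions $F_h,\Delta_h,c_h$ satisfy $F_{H+1}=0$ and
\begin{equation}\label{eq:hyp}
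F_h+\Delta_h\le\min\bigl\{B,\ (1+1/H)\,q_hF_{h+1}+c_h\bigr\}\qquad\text{for }h\in[H].
\end{equation}
Then $\E\sum_{h=1}^H\Delta_h(s_h)\le e^2\,\E\sum_{h=1}^H(c_h+B\kappa_h)(s_h)$.
\end{lemma}

\begin{proof}
Let $\lambda_h=(1+1/H)^{h-1}/(eB)$, which lies in $[1/(eB),1/B]$, and let $U_h=e^{\lambda_hF_h}\ge1$. Put $y=\lambda_h(F_h+\Delta_h)\le1$ and $z=c_h/B+\kappa_h\ge0$. By~\eqref{eq:hyp} and the entropy inequality~\eqref{eq:dv},
\[
y\le q_h(\lambda_{h+1}F_{h+1})+c_h/B\le\log(p_hU_{h+1})+z .
\]
Therefore
\[
p_hU_{h+1}\ge e^{y-z}\ge e^y(1-z)\ge U_he^{\lambda_h\Delta_h}-ez\ge U_h+\frac{\Delta_h}{eB}-ez .
\]
Evaluate at $s_h$, take expectations and sum over $h$. The claim follows because $U_{H+1}=1\le U_1$.
\end{proof}

\begin{lemma}[Regret decomposition]\label{lem:decomp}
F-EULER satisfies
\[
\Regret(K)\lesssim L\sum_{i=1}^m\sqrt{X[I_i]\,\Sum[\sigma_i^2]}+L\sum_{i=1}^l\sqrt{X[J_i]\,\Sum[\rho_i^2]}+\Lambda .
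\]
F-UCBVI satisfies the same bound with $H$ in place of $\sigma_i$ and $1$ in place of $\rho_i$.
\end{lemma}

\begin{proof}
For F-UCBVI, make these replacements throughout. Fix $k$, write $x=(s,\pi_k(s,h))$, and let
\[
p_h(s)=P(x),\qquad \Delta_h(s)=V_h^*(s)-Q^*_h(x),\qquad F_h=(\uV_h-V_h^*)+(\uV_h-\lV_h).
\]
Since $\Delta_h(s)=V_h^*(s)-P(x)V^*_{h+1}-R(x)$, the regret of episode $k$ equals $\E_k\sum_h\Delta_h(s_{k,h})$. The value updates and~\eqref{eq:valid} give
\begin{align*}
\uV_h(s)-Q_h^*(x)&\le\hP(\uV_{h+1}-V^*_{h+1})+2(b+\beta),\\
\uV_h(s)-\lV_h(s)&\le\hP(\uV_{h+1}-\lV_{h+1})+2(b+\beta).
\end{align*}
Each left side is also at most $H$. Adding the two lines, we obtain
\begin{equation}\label{eq:rec}
F_h(s)+\Delta_h(s)\le\min\bigl\{2H,\ \hP F_{h+1}+4(b+\beta)\bigr\}.
\end{equation}

We now verify~\eqref{eq:hyp} with $B=2H$. If some count at $x$ is below $H$, take $q_h(s)=p_h(s)$ and $c_h(s)=2H$. Otherwise take $q_h(s)=\hP(x)$, so that $\kappa_h(s)=\sum_i\KL(\hP_i\|P_i)\le\sum_i\epsilon_i^2$. Since $d^2\le H\,\hP F_{h+1}$,
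\[
16d\sum\nolimits_i\alpha_i\le\frac{d^2}{H^2}+64H^2\Bigl(\sum\nolimits_i\alpha_i\Bigr)^2\le\frac1H\hP F_{h+1}+64mH^2\sum\nolimits_i\alpha_i^2 .
\]
So~\eqref{eq:rec} and~\eqref{eq:size} give~\eqref{eq:hyp} with
\[
c_h(s)=\sum\nolimits_i\bigl(12\sigma_i\alpha_i+64mH^2\alpha_i^2+28mH\epsilon_i^2\bigr)+\sum\nolimits_i\bigl(16\rho_i\gamma_i+32\gamma_i^2\bigr).
\]
In the first case some $w_i$ or $v_i$ equals $1/H$. In the second, $w_i=1/N_i$ and $v_i=1/M_i$ for all $i$. In both cases, therefore,
\[
c_h+2H\kappa_h\lesssim f:=\sum_{i=1}^m\bigl(\sigma_i\sqrt{Lw_i}+mH(H+S_i)Lw_i\bigr)+\sum_{i=1}^l\bigl(\rho_i\sqrt{Lv_i}+H^2Lv_i\bigr).
\]
Lemma~\ref{lem:potential}, applied in each episode, yields $\Regret(K)\lesssim\Sum[f]$. By Cauchy--Schwarz, $\Sum[\sigma_i\sqrt{w_i}]^2\le\Sum[\sigma_i^2]\,\Sum[w_i]$, and likewise for $\rho_i\sqrt{v_i}$. Now apply~\eqref{eq:count}.
\end{proof}

\subsection{Bounds on the variance terms}

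\begin{lemma}[Total variance]\label{lem:var}
We have $\sum_i\Sum[\sigma_i^2]\le\gG^2K$ and $\sum_i\Sum[\rho_i^2]\le\gG K$. If $\gG$ bounds the realized total reward of an episode, then also $\sum_i\Sum[\rho_i^2]\le\gG^2K$.
\end{lemma}

\begin{proof}
In $L_2(P)$, the function $u_i-PV^*_{h+1}$ is the projection of $V^*_{h+1}-PV^*_{h+1}$ onto the centered functions of the $i$th component. These subspaces are orthogonal because $P$ is a product. Hence $\sum_i\sigma_i^2\le\Var_PV^*_{h+1}$.

Let $W_h=\gG-V_h^*$. Rewards are nonnegative, so $V_h^*\le V_1^*\le\gG$, and $P(x)V^*_{h+1}\le V_h^*(s)$ for every $x=(s,a)$. Thus $0\le W_h(s)\le PW_{h+1}$, and
\[
\Var_PV^*_{h+1}=P(W_{h+1}^2)-(PW_{h+1})^2\le P(W_{h+1}^2)-W_h(s)^2 .
\]
Along any policy, the right side telescopes in expectation to at most $W_{H+1}^2=\gG^2$.

For the rewards, $\sum_i\rho_i^2\le\E\sum_ir_i(x)^2\le\E\,r(x)^2$. The sum of the squared rewards in an episode is at most the total reward, whose mean is at most $\gG$. It is also at most the square of the total reward.
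\end{proof}

\subsection{Regret bounds (proofs of Theorems~\ref{thm:h} and~\ref{thm:b} and Corollary~\ref{cor})}

\begin{proof}
By Lemma~\ref{lem:fail}, the bound of Lemma~\ref{lem:decomp} holds with probability at least $1-\delta$. Since $\Sum[1]=T$, Theorem~\ref{thm:h} follows.

In Theorem~\ref{thm:b}, the first entry of each minimum follows from $\Sum[\sigma_i^2]\le\gQ_iT$ and $\Sum[\rho_i^2]\le\gR_iT$. The second entries, and the last sentence of the theorem, follow from Cauchy--Schwarz over $i$ and Lemma~\ref{lem:var}. Corollary~\ref{cor} is the case $\gG=H$.
\end{proof}

\section{Concentration inequalities}\label{app:conc}

Let $p,q$ be laws on a set of $D$ points. We use Pinsker's inequality $\|q-p\|_1^2\le2\KL(q\|p)$ and the Donsker--Varadhan entropy inequality
\begin{equation}\label{eq:dv}
qf\le\log(pe^f)+\KL(q\|p),
\end{equation}
which is Jensen's inequality for the mean of $\log(e^fp/q)$ under $q$. If $\hat p_n$ is the empirical law of $n$ i.i.d.\ samples from $p$, then
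\begin{equation}\label{eq:types}
\Pr\bigl(n\KL(\hat p_n\|p)>a\bigr)\le(n+1)^{D-1}e^{-a}.
\end{equation}
Indeed, $\hat p_n$ takes at most $(n+1)^{D-1}$ values $q$, each with probability at most $e^{-n\KL(q\|p)}$ \cite[Section~11.1]{cover}.

\begin{lemma}[Multiplicative Chernoff bounds]\label{lem:mult}
Let $Z_t\in[0,1]$ be adapted to a filtration, with conditional means $\mu_t$ given the past. Each of the inequalities
\[
\sum\nolimits_{t\le n}Z_t\le2\sum\nolimits_{t\le n}\mu_t+L,\qquad \sum\nolimits_{t\le n}\mu_t\le2\sum\nolimits_{t\le n}Z_t+2L
\]
holds for all $n$ simultaneously with probability at least $1-e^{-L}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. So $\exp\sum_{t\le n}(Z_t-2\mu_t)$ and $\exp\sum_{t\le n}(\mu_t/2-Z_t)$ are nonnegative supermartingales starting at one. By Ville's inequality, each ever exceeds $e^L$ with probability at most $e^{-L}$.
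\end{proof}

The next lemma is uniform in the sample size. This leaves room for the union bound over $h$ in Lemma~\ref{lem:fail} without changing the value of $L$ used by the algorithms.

\begin{lemma}[Hoeffding and empirical Bernstein bounds]\label{lem:scalar}
Let $Y_1,\dots,Y_T\in[0,B]$ be i.i.d.\ with mean $\mu$ and variance $\sigma^2$. Let $\hat\mu_n$ and $\hat\sigma_n^2$ be the mean and variance of the empirical law of the first $n$. With probability at least $1-14L^2e^{-L}$, for all $n\le T$,
\[
|\hat\mu_n-\mu|\le\min\Bigl\{B\sqrt{\tfrac L{2n}},\ \hat\sigma_n\sqrt{\tfrac{2L}n}+\tfrac{3BL}n\Bigr\},\qquad \hat\sigma_n\le\sqrt2\sigma+B\sqrt{\tfrac Ln}.
\]
\end{lemma}

\begin{proof}
By Theorem~1 of~\cite{audibert}, for every $\theta\in(1,3]$, the second bound in the minimum fails for some $n\le T$ with probability at most $3(\log T/\log\theta)e^{-L/\theta}$. Take $\theta=L/(L-1)$. Then $e^{-L/\theta}=e^{1-L}$ and $1+\log T/\log\theta\le1+L\log T\le L^2$.

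Hoeffding's maximal inequality~\cite{hoeffding} states that $\Pr(\max_{n\le N}n|\hat\mu_n-\mu|\ge a)\le2e^{-2a^2/(NB^2)}$. So the first bound in the minimum fails on a block $\theta^j\le n<\theta^{j+1}$ with probability at most $2e^{-L/\theta}$, and there are at most $L^2$ blocks.

Finally, $n\hat\sigma_n^2\le\sum_{t\le n}(Y_t-\mu)^2\le2n\sigma^2+B^2L$ for all $n$, except with probability $e^{-L}$, by Lemma~\ref{lem:mult}. The three failure probabilities add up to at most $(5eL^2+1)e^{-L}\le14L^2e^{-L}$.
\end{proof}

\end{document}
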